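# The Price of Separate Penalties: A Worst-Case Square-Root Law for Borrowing External Controls in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) are often combined with a randomized experiment by fitting an outcome function and a bias function jointly, each with its own penalty. We determine how much of the external sample this approach can use in the worst case, in sparse Gaussian regression with $n$ concurrent and $m\ge n$ external controls. Consider an orthonormal design with a sufficiently large number $d$ of outcome terms and one known bias term, equal to the sum of $s\gg\sqrt{m/n}$ of them. At some $s$-sparse parameter, with high probability, every global minimizer has squared error at least of order $s\log(d/s)/\sqrt{nm}$, although $(s/m+1/n)\log d$ is attainable. This holds simultaneously for all permutation-invariant monotone penalties, including the Lasso, SCAD and best subset selection, and for all weights on the ECs, so no tuning rule avoids it. With equal weights, a convex outcome penalty, or an exchangeable normal scale-mixture prior, $\sqrt{nm}$ falls to $n$. Conversely, subset selection with weight $\sqrt{n/m}$ on each EC attains the $\sqrt{nm}$ rate for arbitrary bases under an overlap condition. In a design with more strata than concurrent controls, the loss inflates the variance of a residual-based treatment effect estimator by a constant factor. Finally, one suitable prior, used for both functions, removes the loss up to logarithms under overlap and keeps a trial-only risk bound under arbitrary bias.

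## 1 INTRODUCTION

A randomized experiment (RE) identifies a treatment effect without a model for the outcome, but its precision depends on how well the outcome can be predicted from baseline covariates. When the concurrent control (CC) group is small, earlier trials and registries offer a much larger sample of external controls (ECs) from which to learn that prediction. Because ECs need not be comparable with CCs, their bias has to be learned as well.

The use of ECs goes back to Pocock (1976). Stuart and Rubin (2008) modeled their bias explicitly, and Wu and Yang (2022) estimated a bias function by sieves. Cheng, Wu and Yang (2023) observed that the outcome function and the bias function may have different structures. Their double penalty integration estimator (DPIE) expands each function in its own basis, gives each its own penalty, and minimizes a single least squares criterion. They derived an oracle property for a local minimizer under the SCAD penalty of Fan and Li (2001). They left open how to identify that minimizer, and they called for a theory covering general penalties. Related joint fits appear in Chen, Owen and Shi (2015), Gross and Tibshirani (2016) and He et al. (2024).

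Another line of work fits the external regression first and corrects it with the target sample (Bastani, 2021; Li, Cai and Li, 2022). It sets a natural benchmark: the outcome function should be learned at the external sample size $m$, and only the bias at the concurrent sample size $n$. Known limits on borrowing concern type I error (Kopp-Schneider et al., 2020) or adaptation to an unknown amount of bias (Chen, Zhang and Ye, 2021; Yao and Yin, 2026). They do not say whether a joint fit with two penalties can reach this benchmark when the form of the bias is known.

We show that in general it cannot. The cause is related to the bias of partial splines (Rice, 1986) and to regularization-induced confounding (Hahn et al., 2018), where shrinking one component distorts another. Those results concern particular regularizers. Zhang, Wainwright and Jordan (2017) give lower bounds for a whole class of separable penalties, through bad local minima in a one-sample design. Our bounds concern global minimizers, allow nonseparable penalties, and hold even if the penalty is chosen with knowledge of the truth.

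All results assume Gaussian noise. The contributions are as follows.

1. **A square-root law.** In an orthonormal design with enough outcome terms, no DPIE with permutation-invariant monotone penalties has a worst-case effective sample size of larger order than $\sqrt{nm}$ (Theorem 1). Weighting each EC by $\sqrt{n/m}$ attains this order for arbitrary bases under overlap (Theorem 2).
2. **No worst-case gain for the usual versions.** In the same kind of design, equal weights, convex outcome penalties, and exchangeable normal scale-mixture priors do not improve on the order of the RE-only error (Theorems 1 and 3).
3. **A first-order loss for the treatment effect.** In a stratified design with more strata than CCs, every such DPIE that uses the ECs leaves a non-vanishing excess variance in a residual-based treatment effect estimator. A two-step fit does not (Theorem 4).
4. **One penalty suffices.** A single prior, placed independently on both functions, reaches the benchmark up to logarithms under overlap. It also keeps an RE-only risk bound for arbitrary external outcomes, without sample splitting (Theorem 5).

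Section 2 gives the setup, Section 3 treats separate penalties, and Section 4 treats the shared penalty. Section 5 discusses the scope of the results. Proofs are in the Supplementary Material.

## 2 PROBLEM SETUP

Let $X$ denote the covariates and $Y$ the outcome. Let $S=1$ for the $n$ CCs and $S=0$ for the $m\ge n$ ECs. Covariates are fixed unless stated otherwise.

**Assumption 1.** The control outcomes satisfy
$$Y_i=\mu(X_i)+(1-S_i)\,b(X_i)+\epsilon_i,$$
with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$.

Here $\mu$ is the control outcome function in the RE, $b$ is the bias function, and $\nu=\mu+b$ is the external outcome function.

The error in estimating $\mu$ determines the efficiency of covariate adjustment (see Wager et al., 2016). Suppose treatment adds a constant $\tau$ to the outcome. Randomize $n_1$ further patients to treatment and $n_0$ to control, all drawn from the trial covariate law $P$. Let $\hat\tau(\hat\mu)$ be the difference between the two arms in the mean of $Y-\hat\mu(X)$. Given the fit $\hat\mu$, this estimator is unbiased, and
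$$\mathbb V\{\hat\tau(\hat\mu)\mid\hat\mu\}=\Big(\frac1{n_1}+\frac1{n_0}\Big)\big\{\sigma^2+\mathbb V_P(\hat\mu-\mu)\big\}.\tag{1}$$

Let $p_\mu$ be a vector of $d$ outcome terms and $p_b$ a vector of bias terms, with $K$ terms in total. In Section 3, $\mu=p_\mu^{\mathsf T}\beta_*$ and $b=p_b^{\mathsf T}\delta_*$. A *DPIE* is any global minimizer $(\hat\beta,\hat\delta)$ of
$$\sum_{S_i=1}\{Y_i-p_\mu(X_i)^{\mathsf T}\beta\}^2+w\sum_{S_i=0}\{Y_i-p_\mu(X_i)^{\mathsf T}\beta-p_b(X_i)^{\mathsf T}\delta\}^2+P_1(\beta)+P_2(\delta),\tag{2}$$
and $\hat\mu=p_\mu^{\mathsf T}\hat\beta$.

Cheng, Wu and Yang (2023) take $w=1$; we allow any $w\ge0$. They also include the treated patients, with a treatment coefficient. If that coefficient is unpenalized and the outcome terms sum to zero over the treated, it separates from the criterion, and $n$ becomes the size of the whole RE.

**Definition.** A function $P$ with values in $[0,\infty]$ and $P(0)=0$ is a *shrinkage penalty* if it is invariant under permutations of the coordinates and nondecreasing in the absolute value of each coordinate.

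The class contains the Lasso, ridge, elastic net, bridge, SCAD, MCP and sorted-$\ell_1$ penalties. It also contains every nondecreasing function of the model size that vanishes at zero, including hard constraints.

Write $\|h\|_n^2$ and $\|h\|_m^2$ for the mean of $h(X_i)^2$ over the CCs and the ECs. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The letters $c$ and $C$ denote positive universal constants. The upper bounds use an overlap condition.

**Assumption 2.** For some $\kappa\ge1$, $\|h\|_n^2\le\kappa\|h\|_m^2$ for all $h$ in a linear space containing $\mu$, $b$ and all candidate functions.

The first lower bounds use the following design.

**Assumption 3.** The outcome terms are orthonormal for both $\|\cdot\|_n$ and $\|\cdot\|_m$. There is one bias term, $p_b=\sum_{j\in G}p_{\mu,j}$, where $G$ is a known set of $s$ indices.

For example, $X$ may label $d$ equally frequent strata, with the ECs shifted by a common unknown amount in $s$ known strata. Assumption 3 implies Assumption 2 with $\kappa=1$, and it gives $\|\hat\mu-\mu\|_n=\|\hat\beta-\beta_*\|$. With the CCs alone, the minimax squared error over $s$-sparse $\beta_*$ is of order $\sigma^2s\log(ed/s)/n$ (Birgé and Massart, 2001). By *effective sample size* we mean the number that replaces $n$ in this rate.

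## 3 THE PRICE OF SEPARATE PENALTIES

### 3.1 Main Idea

This subsection is heuristic. Let $\mathbf 1_G$ be the indicator vector of $G$, and take
$$\beta_*=t\mathbf 1_G,\qquad\delta_*=-t.\tag{3}$$
The terms in $G$ are then prognostic in the RE but not in the ECs.

Moving from this parameter to $(0,0)$ leaves the external fit unchanged. Only the CCs resist the move, at a cost of about $nst^2$. The move also frees $s$ outcome terms. If the penalty charges much for those terms, the move pays for itself. If it charges little, the freed terms can be spent on noise elsewhere at no extra charge.

Fitting one pure-noise coordinate lowers the loss in (2) on average by $\sigma^2D(w)$, where
$$D(w)=\frac{n+w^2m}{n+wm}.$$
The best $s$ such coordinates gain a further factor of order $\log(d/s)$. Whatever the penalty, an accurate fit therefore cannot be optimal once $nt^2$ is well below $\sigma^2D(w)\log(d/s)$.

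Now $D(0)=D(1)=1$. The minimum of $D$ is of order $\sqrt{n/m}$ and is reached near $w=\sqrt{n/m}$. This suggests an effective sample size of $n$ for equal weights and $\sqrt{nm}$ for the best weight.

### 3.2 Theoretical Properties

**Theorem 1 (Lower bounds).** *Suppose Assumptions 1 and 3 hold. Choose a cell of the following table, and let $n_*$ be its entry.*

| | any $w\ge0$ | $w=1$ |
|---|---|---|
| any shrinkage penalties $P_1,P_2$ | $\sqrt{nm}$ | $n$ |
| shrinkage penalties with $P_1$ convex | $n$ | $n^2/m$ |

*Suppose $d\ge Cs(m/n_*)^2$. There is a parameter of the form (3) under which, with probability at least $1-5\exp(-\tfrac s2\sqrt{n/m})$, every DPIE for every $(P_1,P_2,w)$ in that cell satisfies*
$$\|\hat\mu-\mu\|_n^2\ \ge\ c\,\sigma^2\,\frac{s\log(d/s)}{n_*}.$$

The event in Theorem 1 does not depend on $(P_1,P_2,w)$. The bound therefore covers cross-validation, information criteria, and an oracle that picks the best penalties for each data set.

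In the lower right cell, which contains the equally weighted double Lasso, the bound *increases* with the number of ECs for as long as the condition on $d$ holds.

If $P_2\equiv0$, changing $\delta_*$ only shifts $\hat\delta$. The conclusion then holds for every $\delta_*$, including $\delta_*=0$.

**Theorem 2 (Upper bounds).** *Suppose Assumptions 1 and 2 hold, with arbitrary $p_\mu$ and $p_b$. Let $s_1=\|\beta_*\|_0$, $s_2=\|\delta_*\|_0$ and $\ell=\log(eK)$. In (2), take*
$$w=\sqrt{n/m},\qquad P_1(\beta)=200\,\kappa\sigma^2w\ell\,\|\beta\|_0,\qquad P_2(\delta)=300\,\kappa\sigma^2\ell\,\|\delta\|_0.$$
*The following statements hold with probability at least $1-1/K$.*

*(a) For any two bases,*
$$\|\hat\mu-\mu\|_n^2\le C\kappa\sigma^2\ell\Big(\frac{s_1}{\sqrt{nm}}+\frac{s_2}n\Big).$$

*(b) If each bias term is a linear combination of at most $\sqrt{m/n}$ outcome terms, then*
$$\|\hat\mu-\mu\|_n^2\le C\kappa^2\sigma^2\ell\Big(\frac{s_1}{m}+\frac{s_2}n\Big).$$

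Suppose Assumption 3 holds, $C\sqrt{m/n}\le s\le\sqrt d$ and $d\ge Csm/n$. Theorems 1 and 2(a) then match up to a constant. The best high-probability error that a DPIE with shrinkage penalties can guarantee over $s$-sparse outcome functions is of exact order
$$\sigma^2\,\frac{s\log d}{\sqrt{nm}}.$$

This loss belongs to the method. Appending $p_b$ to the outcome basis does not change the linear model, yet Theorem 2(b) then gives error of order $\sigma^2(s/m+1/n)\log d$. Up to the logarithm, this is the risk of least squares with the support known.

For instance, take $d=n$, $m=n^{3/2}$ and $s=n^{0.45}$. Up to logarithms, the RE-only error is $n^{-0.55}$, the best DPIE error is $n^{-0.8}$, and the attainable error is $n^{-1}$.

**Remark (local minimizers).** Theorem 1 is compatible with an oracle property for some local minimizer, but it shows that the value of the criterion cannot identify that minimizer.

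Take the upper right cell with $s\to\infty$, $s\le\sqrt d$ and $m/n\to\infty$. Put $N=n+m$, and penalize each coefficient by $N$ times the SCAD function with $\lambda=4\sigma\sqrt{\log d/N}$. The parameter in the proof has $t\asymp\sigma\sqrt{\log d/n}\gg\lambda$.

Least squares on the true support has coordinatewise error $O_p\{\sigma(ns)^{-1/2}+\sigma(\log s/N)^{1/2}\}=o_p(t)$. Its nonzero entries therefore lie where SCAD is flat. The remaining derivatives of the loss are at most $2\sigma\sqrt{3N\log d}<N\lambda$ with probability tending to one. So this oracle fit is a local minimizer, while every global minimizer has an error of larger order.

### 3.3 Comparison with the RE-Only Estimator

The upper right cell of Theorem 1 says that equally weighted fits gain nothing in order over the RE alone. Replacing minimization by posterior averaging does not help.

Call a prior an *exchangeable scale mixture* if it has the following form. Given random scales $\varsigma_0,\ldots,\varsigma_d\ge0$, the coefficients $\delta\sim\mathcal N(0,\varsigma_0^2)$ and $\beta_j\sim\mathcal N(0,\varsigma_j^2)$ are independent. The joint law of the scales is invariant under permutations of $\varsigma_1,\ldots,\varsigma_d$.

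Examples are the Bayesian Lasso, the horseshoe, and spike-and-slab priors with normal, Laplace or Cauchy slabs, with arbitrary proper hyperpriors. We allow the two likelihoods to be raised to fixed powers $\alpha_1,\alpha_2\in(0,1]$, which includes power priors (Ibrahim and Chen, 2000).

**Theorem 3 (Posterior distributions).** *Suppose Assumptions 1 and 3 hold and $d\ge Cs(m/n)^5$. There is a parameter of the form (3) under which, for every exchangeable scale mixture and all $\alpha_1,\alpha_2\in(0,1]$, the posterior $\Pi$ satisfies*
$$\mathbb E\,\Pi\Big\{\|\beta-\beta_*\|^2\le c\,\sigma^2\frac{s\log(d/s)}n\Big\}\le Ce^{-cs}.$$

Assumption 3 forces $d\le n$. When there are more terms than CCs, the loss can change the leading term of (1).

**Theorem 4 (Treatment effect efficiency).** *Let the CCs have independent covariates from the uniform law $P$ on $\{1,\ldots,d\}$, and let there be one EC in each stratum, so that $m=d$. Suppose Assumption 1 holds given the covariates. Take $p_{\mu,j}=1\{X=j\}$ and $p_b=1\{X\in G\}$, where $|G|=s$ and $4n\le s\le d/C$.*

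*(a) Under (3) with $t=\sigma\sqrt{d/s}$, with probability at least $1-2n/s-Ce^{-cs}$, every DPIE with shrinkage penalties and $w>0$ satisfies*
$$\mathbb V_P(\hat\mu-\mu)\ge c\sigma^2.$$

*(b) If $ns/d\to\infty$, a two-step estimator $\tilde\mu$ satisfies*
$$\mathbb V_P(\tilde\mu-\mu)=O_p\{\sigma^2(s\log d/d+1/n)\}$$
*uniformly over $\|\beta_*\|_0\le s$ and $\delta_*\in\mathbb R$.*

Take $m=d=n^2$ and $s=n^{3/2}$. By (1), $\hat\tau(\tilde\mu)$ is asymptotically as precise as if $\mu$ were known. At the parameter in (a), every DPIE in the theorem inflates that variance by a factor of at least $1+c$.

## 4 A SINGLE SHARED PENALTY

The lower bounds exploit a function that is cheap as a bias and expensive as an outcome. This suggests charging both functions in the same way. With one further property, a shared penalty also protects against arbitrary bias.

Let $\pi_0$ be any probability mass function on a countable set of functions, with $\pi_0(-f)=\pi_0(f)$. It could be the average of a prior designed for the outcome and one designed for the bias. Put $J(f)=-\log\pi_0(f)$ and define
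$$\pi=\sum_{r\ge0}\frac{\pi_0^{*r}}{(r+1)(r+2)},$$
where $\pi_0^{*r}$ is the law of a sum of $r$ independent draws from $\pi_0$.

The polynomial weights give $\pi*\pi\le8\pi$. Such subconvolutive weights are classical (Chover, Ney and Wainger, 1973), as is the use of heavy tails to resolve conflict between sources (O'Hagan and Pericchi, 2012).

Use $\pi$ for both the outcome function $f$ and the bias function $g$:
$$\Pi(f,g)\propto\pi(f)\,\pi(g)\exp\Big[-\frac1{4\sigma^2}\sum_i\{Y_i-f(X_i)-(1-S_i)g(X_i)\}^2\Big].$$
Let $\mathcal R=\mathbb E\sum_{f,g}\Pi(f,g)\|f-\mu\|_n^2$. By convexity, $\mathcal R$ also bounds the risk of the posterior mean.

**Theorem 5 (One penalty for both functions).**

*(a) Suppose the CCs satisfy Assumption 1. For arbitrary external data independent of the CC noise,*
$$\mathcal R\le\inf_f\Big\{2\|f-\mu\|_n^2+\frac{8\sigma^2\{2J(f)+5\}}n\Big\}.$$

*(b) Under Assumptions 1 and 2,*
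$$\mathcal R\le C\kappa\inf_{f,g}\Big\{\|f-\mu\|_m^2+\frac{\sigma^2J(f)}m+\|g-b\|_m^2+\frac{\sigma^2\{J(g)+1\}}n\Big\}.$$

Neither part requires $\mu$ or $b$ to lie in the support of the prior.

For the sparse model, normalize the $K$ terms so that $\|\cdot\|_m\le1$. Let $\pi_0$ be the law of a sum of $r$ uniformly chosen terms, where $r\ge0$ has probability $2^{-r-1}$. Give each term a coefficient $\sigma z/\sqrt m$, where the integer $z$ has probability proportional to $(1+|z|)^{-2}$.

Suppose $s_1,s_2\ge1$ and the true coefficients are bounded by $B\sigma$. Independent unbiased rounding to this grid costs at most $\sigma^2/m$ per term in squared error. Theorem 5 then gives
$$\mathcal R\le C\kappa\sigma^2\log\{K(2+B\sqrt m)\}\,\min\Big\{\frac{s_1}n,\ \frac{s_1}m+\frac{s_2}n\Big\}.$$
The procedure uses none of $s_1$, $s_2$, $B$ or $\kappa$, and the magnitudes of the two functions enter only through the logarithm. Guarantees of this type are available from two-step fits followed by validation (Li, Cai and Li, 2022). Here they come from one joint fit with one penalty.

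## 5 DISCUSSION

Giving each function the penalty suited to its own structure can lose a polynomial factor. When a bias term requires many outcome terms, the outcome penalty acts along a direction that only the CCs can check. In the orthonormal design, the resulting effective sample size is at best $\sqrt{nm}$, and at best $n$ for the usual equally weighted fit. The results support three remedies:

- weight each EC by $\sqrt{n/m}$, which recovers part of the loss;
- also include the bias terms in the outcome basis, which recovers the rest;
- use one subconvolutive prior for both functions when the bias model itself is in doubt.

The lower bounds are worst-case statements. Their constants are not optimized, and we report no numerical study. Theorems 1 and 4 concern global minimizers. They do not cover coordinate-specific weights from a preliminary fit, as in the adaptive Lasso. Theorem 4 uses large effects in rare strata and concerns the estimator in (1), which takes $\hat\mu$ as it stands.

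The estimators in Theorems 2 and 5 use a known $\sigma$, and we make no claim that they can be computed quickly. An efficient sampler for the shared prior, and an extension to non-Gaussian outcomes, remain open.

## SUPPLEMENTARY MATERIAL

Sections S1–S5 prove Theorems 1–5. By rescaling, we take $\sigma=1$. We write $L=\log(d/s)$.

### S1 Proof for Theorem 1

Under Assumption 3 and (3), the averages of $p_\mu(X_i)Y_i$ over the two samples are
$$U=t\mathbf 1_G+\xi/\sqrt n,\qquad V=\zeta/\sqrt m,$$
where $\xi$ and $\zeta$ are independent $\mathcal N(0,I_d)$ vectors. With $k=wm$, the loss in (2) equals, up to a constant,
$$n\|U-\beta\|^2+k\|V-\beta-\delta\mathbf 1_G\|^2.$$
Set $a=\sqrt{L/8}$, $\gamma=1/64$ and $t=\gamma a/\sqrt{n_*}$. Take $C$ large enough that $\gamma a\ge8$.

**Step 1: the event.** Let $\xi_0=s^{-1/2}\sum_{j\in G}\xi_j$ and $\mathcal J=\{j\notin G:\xi_j\ge a,\ \zeta_j\ge a\}$. We work on the event
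$$\|\xi_G\|,\|\zeta_G\|\le2\sqrt s,\qquad|\xi_0|\le t\sqrt{ns},\qquad|\mathcal J|\ge2sm/n_*.\tag{S1}$$

Each norm bound fails with probability at most $e^{-s/2}$. Since $n_*\le\sqrt{nm}$, we have $nst^2\ge s\sqrt{n/m}$. The bound on $\xi_0$ therefore fails with probability at most $2\exp(-\frac s2\sqrt{n/m})$.

The normal tail at $a\ge2$ is at least $e^{-a^2}$. So $|\mathcal J|$ is binomial with mean at least $\frac d2e^{-2a^2}=\frac s2(d/s)^{3/4}$, which exceeds $4sm/n_*$ for large $C$. By the Chernoff bound, the last condition fails with probability at most $e^{-s/2}$. Thus (S1) has the stated probability.

**Step 2: two index sets.** Fix any DPIE in the chosen cell and put $\Delta=\hat\beta-\beta_*$. Suppose that
$$\|\Delta\|\le t\sqrt s/4.$$
It suffices to reach a contradiction. Define
$$\eta=\sqrt n+\frac k{\sqrt m},\qquad\omega=\frac\eta{n+k},\qquad W=\frac{\sqrt n\,\xi+k\zeta/\sqrt m}{n+k},\qquad x=\tfrac12\min(t,a\omega).$$
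Then $\omega\ge m^{-1/2}$, so $x\ge\gamma a/(2\sqrt m)\ge4/\sqrt m$. By (S1), $\|W_G\|\le2\omega\sqrt s$, and $W_j\ge a\omega$ on $\mathcal J$.

The set $H=\{j\in G:\hat\beta_j\ge t/2\}$ has at least $3s/4$ elements. At most $4\|\Delta\|^2/x^2\le sm/n_*$ indices outside $G$ have $|\hat\beta_j|>x/2$. We may therefore choose $T\subset\mathcal J$ with $|T|=|H|$ and $|\hat\beta_j|\le x/2$ on $T$.

**Step 3: general penalties.** Let $\beta'$ equal $0$ on $G$, $x$ on $T$, and $\hat\beta$ elsewhere. Let $\delta'=0$. After exchanging $H$ and $T$, every entry of $\beta'$ is at most the corresponding entry of $\hat\beta$ in absolute value. Neither penalty increases, so the loss cannot decrease.

For $j\in T$, the loss is $(n+k)(W_j-\beta_j)^2$ plus a constant. It decreases by
$$(n+k)(x-\hat\beta_j)(2W_j-x-\hat\beta_j)\ge\tfrac12a\eta x.$$
The total decrease on $T$ is at least $\frac38a\eta xs$.

On $G$, split the loss into its component along $\mathbf 1_G$ and its orthogonal component. The first component was nonnegative. Its new value is at most
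$$(t\sqrt{ns}+\xi_0)^2+k\|\zeta_G\|^2/m\le4nst^2+4s\eta/\sqrt m\le4nst^2+\eta xs.$$
The second component does not involve $\delta$. If $\Delta^\perp$ is the part of $\Delta_G$ orthogonal to $\mathbf 1_G$, this component increases by
$$
\begin{aligned}
(n+k)\{2\langle W_G,\Delta^\perp\rangle-\|\Delta^\perp\|^2\}&\le(n+k)\min\{\|W_G\|^2,\ 2\|W_G\|\|\Delta\|\}\\
&\le\eta s\min(4\omega,t)\le2\eta xs.
\end{aligned}
$$
Hence $\frac38a\eta x\le4nt^2+3\eta x$. As $a\ge24$, it follows that
$$\min(a\eta t,\ a^2\eta\omega)\le32nt^2.\tag{S2}$$

In the first row of the table, $n_*\ge n$. Therefore $32nt^2\le\frac12a\sqrt n\,t<a\eta t$.

For every $k\ge0$,
$$\eta\omega=\frac{n+2k\sqrt{n/m}+k^2/m}{n+k}\ge\sqrt{n/m},$$
and $\eta\omega\ge1$ when $k=m$. In both cells $\eta\omega\ge n/n_*$, so $a^2\eta\omega\ge nt^2/\gamma^2>32nt^2$. This contradicts (S2).

**Step 4: convex $P_1$.** For fixed $\hat\delta$, the vector $\hat\beta$ minimizes $(n+k)\|R-\beta\|^2+P_1(\beta)$, where
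$$R=W+r\mathbf 1_G,\qquad r=\frac{nt-k\hat\delta}{n+k}.$$
Put $Q=R-\hat\beta$. We bound $\sum_GQ_i$ from both sides.

Every value in $[-|\hat\beta_i|,|\hat\beta_i|]$ carries no more penalty than $\hat\beta_i$. So $\hat\beta_i$ is the projection of $R_i$ onto this interval, and $Q_i$ lies between $0$ and $R_i$.

Take $i\in H$ and $j\in T$. By convexity, the penalty is at most $P_1(\hat\beta)$ on the segment from $\hat\beta$ to the vector with these two entries exchanged. Differentiating the loss along that segment gives $(Q_i-Q_j)(\hat\beta_i-\hat\beta_j)\ge0$. Hence
$$R_i\ge Q_i\ge Q_j\ge\tfrac34a\omega\qquad(i\in H).$$
Some $i\in H$ has $|W_i|\le3\omega$, so $r\ge0$. It follows that $Q_i\ge-|W_i|$ throughout $G$, and
$$(n+k)\sum_{i\in G}Q_i\ge\big(\tfrac9{16}a-2\big)\eta s\ge\tfrac12a\eta s.\tag{S3}$$

Next we show that $k\sum_G(V_i-\hat\beta_i-\hat\delta)\le0$. If $\hat\delta<0$, this follows from optimality, because a small increase in $\hat\delta$ does not increase $P_2$. If $\hat\delta\ge0$, it follows from
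$$\sum_GV_i\le2s/\sqrt m\le\tfrac34st\le\sum_G\hat\beta_i.$$
Since $(n+k)Q=n(U-\hat\beta)+k(V-\hat\beta-\hat\delta\mathbf 1_G)$, we obtain
$$(n+k)\sum_GQ_i\le\sqrt{ns}\,\xi_0-n\sum_G\Delta_i\le\tfrac54nst.$$
With (S3), this gives $\eta\le\frac52\gamma n/\sqrt{n_*}$. But $\eta\ge\sqrt n$ always, and $\eta\ge\sqrt m$ when $w=1$. In both cells of the second row, $\eta\ge n/\sqrt{n_*}$, a contradiction. ∎

### S2 Proof for Theorem 2

The projection of a standard normal vector onto a fixed space of dimension at most $r$ exceeds $3\sqrt{r\ell}$ in norm with probability at most $e^{-2r\ell}$. There are at most $K^r$ spans of $r$ terms. A union bound over $r\ge1$ and the two samples shows that, with probability at least $1-1/K$,
$$\Big|\sum_{S_i=1}\epsilon_ih(X_i)\Big|\le3\sqrt{r\ell n}\,\|h\|_n,\qquad\Big|\sum_{S_i=0}\epsilon_ih(X_i)\Big|\le3\sqrt{r\ell m}\,\|h\|_m\tag{S4}$$
for every $r$ and every combination $h$ of $r$ terms.

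Let $\Delta_\mu$, $\Delta_b$ and $\Delta_\nu=\Delta_\mu+\Delta_b$ be the errors of the fitted functions. Put
$$r_1=\|\hat\beta\|_0+s_1,\qquad r_2=\|\hat\delta\|_0+s_2,\qquad r=r_1+r_2,$$
$$u=\sqrt n\,\|\Delta_\mu\|_n,\qquad v=\sqrt{wm}\,\|\Delta_\nu\|_m,\qquad y=\sqrt{\kappa w}\,v.$$
Write $\lambda_1=200\kappa w\ell$ and $\lambda_2=300\kappa\ell$. Since $w^2m=n$,
$$\sqrt n\,\|\Delta_\nu\|_n\le y,\qquad w\sqrt m\,\|\Delta_\nu\|_m\le y,\qquad\sqrt n\,\|\Delta_b\|_n\le u+y.$$

**Part (a).** Compare the minimizer with the truth. In the CC noise term, write $\Delta_\mu=\Delta_\nu-\Delta_b$. By (S4),
$$
\begin{aligned}
u^2+v^2+\lambda_1r_1+\lambda_2r_2-2(\lambda_1s_1+\lambda_2s_2)&\le12\sqrt{r\ell}\,y+6\sqrt{r_2\ell}\,(u+y)\\
&\le\tfrac12v^2+162\kappa wr\ell+\tfrac12u^2+18r_2\ell.
\end{aligned}
$$
The penalties absorb the terms in $r$ and $r_2$, which leaves
$$u^2+v^2\le4(\lambda_1s_1+\lambda_2s_2).\tag{S5}$$
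Dividing by $n$ proves (a).

**Part (b).** The function $\hat\mu+\Delta_b=\mu+\Delta_\nu$ can be written as $p_\mu^{\mathsf T}\beta'$ with $\|\beta'\|_0\le\|\hat\beta\|_0+r_2/w$. The pair $(\beta',\delta_*)$ has the same external fit as $(\hat\beta,\hat\delta)$. Comparing the two pairs gives
$$
\begin{aligned}
u^2+\lambda_2r_2&\le y^2+6\sqrt{r_2\ell}\,(u+y)+\lambda_1r_2/w+2\lambda_2s_2\\
&\le\tfrac12u^2+\tfrac32y^2+(36+200\kappa)\ell r_2+2\lambda_2s_2.
\end{aligned}
$$
Thus $u^2\le3\kappa wv^2+4\lambda_2s_2$. Insert (S5), divide by $n$, and use $w^2/n=1/m$. ∎

### S3 Proof for Theorem 3

Take $t^2=L/(300n)$, and let $\xi,\zeta$ be as in Section S1. Define
$$\mathcal A=\{\|\beta-\beta_*\|\le t\sqrt s/4\},\qquad\mathcal A'=\{\|\beta\|\le2t\sqrt s\}.$$
Let $\pi$ be the prior, and let $\varpi$ be the posterior given the ECs alone, with power $\alpha_2$.

With probability at least $1-Ce^{-cs}$, we have $\|\zeta_G\|\le2\sqrt s$, and at least $d/2$ indices outside $G$ have $|\zeta_j|\le1$. We first show that on this event
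$$\varpi(\mathcal A)\le e^{-sL/8}\,\varpi(\mathcal A').\tag{S6}$$

For the proof of (S6), measure coefficients in units of $m^{-1/2}$. Then $t$ becomes $M=t\sqrt m$. For large $C$, $M\ge8$ and $M^2s\le d/4$. The external likelihood factor is
$$E(\beta,\delta)=\exp\{-\alpha_2\|\zeta-\beta-\delta\mathbf 1_G\|^2/2\}.$$

Let $r=\lceil s/2\rceil$ and $\theta=4/M$. For a point of $\mathcal A$, let $H$ consist of the first $r$ indices in $G$ with $\beta_j\ge M/2$. At least $d/4$ indices outside $G$ have both $|\zeta_j|\le1$ and $|\beta_j|\le1$. Let $T$ be any $r$ of them. Let $\mathcal A_{H,T}$ be the set of points of $\mathcal A$ for which $(H,T)$ arises in this way.

Define $\Phi_{H,T}$ by multiplying $\beta_G$ and $\delta$ by $\theta$, and then exchanging the coordinates in $H$ with those in $T$, in increasing order. This map has three properties.

*Prior mass.* Contracting a centered normal variable by $\theta$ gives a law bounded by $\theta^{-1}$ times the original law. By this fact and exchangeability, for every $F\ge0$,
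$$\int F\circ\Phi_{H,T}\,d\pi\le\theta^{-s-1}\int F\,d\pi.$$

*Likelihood.* On $\mathcal A_{H,T}$, put $\rho=\|\zeta_G-\beta_G-\delta\mathbf 1_G\|$. Since $\theta\|\beta_G\|\le5\sqrt s$, we have $\theta|\delta|\sqrt s\le\theta\rho+7\sqrt s$. After the map, the residual on $G\cup T$ has norm at most
$$3\sqrt s+6\sqrt s+\theta|\delta|\sqrt s\le16\sqrt s+\theta\rho.$$
Its square is at most $512s+\rho^2$. The other coordinates are unchanged, so $E\le e^{256s}E\circ\Phi_{H,T}$ on $\mathcal A_{H,T}$.

*Multiplicity.* The image of $\mathcal A_{H,T}$ lies in $\mathcal A'$, and its coordinates in $T$ are at least $2$. A point of $\mathcal A'$ has at most $M^2s$ such coordinates. It therefore belongs to at most $2^s\binom{\lfloor M^2s\rfloor}r$ of these images.

Summing over $(H,T)$ gives
$$\binom{\lceil d/4\rceil}r\,\varpi(\mathcal A)\le e^{256s}\,\theta^{-s-1}\,2^s\binom{\lfloor M^2s\rfloor}r\,\varpi(\mathcal A').$$
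The ratio of the binomial coefficients is at most $(4M^2s/d)^{s/2}$, and $\theta^{-s-1}\le M^{2s}$. Hence $\varpi(\mathcal A)\le(C'M^3e^{-L/2})^s\varpi(\mathcal A')$ for a universal $C'$. The condition on $d$ gives $M^3\le L^{3/2}e^{0.3L}$. This proves (S6) once $C$ is large.

Now return to the original units. The last step is the standard prior-mass argument (see Castillo, 2008). Condition on the ECs. If $\varpi(\mathcal A')=0$, there is nothing to prove. Otherwise, let
$$\Lambda(\beta)=\exp\{\sqrt n\langle\xi,\beta-\beta_*\rangle-n\|\beta-\beta_*\|^2/2\}$$
be the CC likelihood ratio. Since $\alpha_1\le1$, we have $\mathbb E\int_{\mathcal A}\Lambda^{\alpha_1}d\varpi\le\varpi(\mathcal A)$.

On $\mathcal A'$, $n\|\beta-\beta_*\|^2\le9nst^2=0.03sL$. Apply Jensen's inequality under $\varpi(\cdot\mid\mathcal A')$, followed by the normal tail bound. Except with probability $e^{-0.03sL}$,
$$\int\Lambda^{\alpha_1}d\varpi\ge e^{-0.06sL}\varpi(\mathcal A').$$
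Together with (S6), this gives $\mathbb E\,\Pi(\mathcal A)\le Ce^{-cs}+e^{-0.03sL}+e^{-0.065sL}$. ∎

### S4 Proof for Theorem 4

**Part (a).** Under (3), the external outcomes are independent standard normal variables $\zeta_j$. Call a stratum *empty* if it contains no CC. At least $d/2$ strata outside $G$ are empty. Let $c_1=\mathbb P(\zeta_1\ge6)/4$, and consider the event on which:

- $\|\zeta_G\|^2\le4s$;
- the sum of $Y_i^2$ over the CCs in $G$ is at most $s$;
- among the empty strata outside $G$, at least $c_1d$ have $\zeta_j\ge6$ and at least $c_1d$ have $\zeta_j\le-6$.

The sum in the second item has mean $n(s/d)(t^2+1)\le2n$. By the Markov and Chernoff bounds, the event has the stated probability.

Put $\Delta=\hat\beta-\beta_*$, and suppose $\|\Delta\|^2\le c_1d/2$. At most $2c_1s\le s/4$ strata in $G$ have $\hat\beta_j<t/2$, and at most $n\le s/4$ are occupied. So there is a set $H\subset G$ of at least $s/2$ empty strata with $\hat\beta_j\ge t/2\ge6$. For large $C$, there is also a set $T$ of $|H|$ empty strata outside $G$ with $\zeta_j\ge6$ and $|\hat\beta_j|\le1$.

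Define a competitor with $\delta'=0$ as follows.

- On the empty strata of $G$, put $\beta'_j=0$.
- On $T$, put $\beta'_j=6$.
- On an occupied stratum of $G$, let $\beta'_j$ be the projection of the CC mean $\bar Y_j$ onto $[-|\hat\beta_j|,|\hat\beta_j|]$.
- Leave the other entries unchanged.

Exchanging $H$ and $T$ shows that neither penalty increases. The CC loss does not increase either. Since $|\beta_j'|\le|\bar Y_j|$ on occupied strata, the new external loss on $G$ is at most $w(2\cdot4s+2s)=10ws$. On $T$, the external loss decreases by
$$w\sum_{j\in T}(6-\hat\beta_j)(2\zeta_j-6-\hat\beta_j)\ge25w|T|>10ws.$$
This contradicts optimality. Hence $\|\Delta\|^2/d>c_1/2$.

It remains to remove the mean $\bar\Delta$ of the entries of $\Delta$. For an empty stratum outside $G$, the projection argument in Step 4 of Section S1 shows that $\Delta_j=\hat\beta_j$ lies between $0$ and $\zeta_j$. At least $c_1d$ entries therefore satisfy $\Delta_j\bar\Delta\le0$, which gives $\mathbb V_P(\hat\mu-\mu)\ge c_1\bar\Delta^2$. Consequently
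$$c_1/2<\mathbb V_P(\hat\mu-\mu)+\bar\Delta^2\le(1+1/c_1)\,\mathbb V_P(\hat\mu-\mu).$$

**Part (b).** Let $V_j$ be the external outcome in stratum $j$, with noise $\zeta_j$. Let $\tilde\delta$ be the mean of $V_{X_i}-Y_i$ over the $N_G$ CCs in $G$, or zero if there are none. Put
$$\tilde\beta_j=V_j-\tilde\delta\quad(j\in G),\qquad\tilde\beta_j=V_j\,1\{|V_j|>2\sqrt{\log d}\}\quad(j\notin G).$$

With probability tending to one, $\max_j|\zeta_j|\le2\sqrt{\log d}$. The squared error outside $G$ is then at most $16s\log d$. On $G$, it is at most $2\|\zeta_G\|^2+2s(\tilde\delta-\delta_*)^2$.

Given $N_G\ge1$, the strata of these CCs are independent and uniform on $G$. Hence
$$\mathbb E\{(\tilde\delta-\delta_*)^2\mid N_G\}\le2/N_G+1/s.$$
Finally, $N_G/(ns/d)\to1$ in probability. Dividing the total squared error by $d$ proves the claim. ∎

### S5 Proof for Theorem 5

We use a standard inequality for tempered posteriors (Zhang, 2006), and include its short proof.

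**Lemma S1.** *Let $Y=\theta+\epsilon$, where $\epsilon$ is a standard normal vector. Let $\varpi$ be a prior, and let $\hat\varpi(df)\propto e^{-\|Y-f\|^2/4}\varpi(df)$. For every nonrandom probability measure $\rho$,*
$$\mathbb E\int\|f-\theta\|^2d\hat\varpi\le2\int\|f-\theta\|^2d\rho+8\,\mathrm{KL}(\rho\|\varpi).$$

*Proof.* Put $\psi(f)=(\|Y-f\|^2-\|\epsilon\|^2)/4$. Then $\mathbb E\psi(f)=\|f-\theta\|^2/4$ and $\mathbb Ee^{-\psi(f)}=e^{-\|f-\theta\|^2/8}$. By Jensen's inequality,
$$\tfrac18\int\|f-\theta\|^2d\hat\varpi\le\log\int e^{\|f-\theta\|^2/8-\psi(f)}d\varpi-\log\int e^{-\psi}d\varpi.$$
The first term on the right has expectation at most zero. The second, including its sign, is at most $\int\psi\,d\rho+\mathrm{KL}(\rho\|\varpi)$. Take expectations. ∎

**Properties of the prior.** The weights $c_r=1/\{(r+1)(r+2)\}$ sum to one. They satisfy $c_{r+1}\ge c_r/3$ and $\sum_ic_ic_{r-i}\le2c_{\lceil r/2\rceil}\le8c_r$. Therefore
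$$\pi\ge\pi_0/6,\qquad\pi(h\pm g)\ge\pi(h)\pi_0(g)/3,\qquad\pi*\pi\le8\pi.\tag{S7}$$

Let $E(h)=\exp[-\frac14\sum_{S_i=0}\{Y_i-h(X_i)\}^2]$ and $q=\sum_h\pi(h)E(h)$. Given the ECs, the $f$-marginal of $\Pi$ is the posterior of Lemma S1 for the CCs, with prior
$$\varpi(f)=\frac{\pi(f)\sum_h\pi(h-f)E(h)}{\sum_h(\pi*\pi)(h)E(h)}.$$
By (S7), the denominator is at most $8q$.

**Part (a).** By (S7), the numerator is at least $\pi_0(f)^2q/18$. So $\varpi(f)\ge\pi_0(f)^2/144$ for every external data set. Apply Lemma S1 with $\rho$ a point mass at $f$, and use $\log144<5$.

**Part (b).** Fix $f$ and $g$ in the support of $\pi_0$, and let $\chi(h)=\pi(h)E(h)/q$. Keeping one term of the numerator gives
$$\varpi(h-g)\ge\frac{\pi(h-g)\pi(g)E(h)}{8q}\ge\frac{\pi_0(g)^2}{144}\,\chi(h).$$
Let $\rho$ be the law of $h-g$ when $h\sim\chi$. It depends only on the ECs, and $\mathrm{KL}(\rho\|\varpi)\le2J(g)+5$.

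Apply Lemma S1 conditionally on the ECs. With Assumption 2 and the identity $h-g-\mu=(h-\nu)-(g-b)$, this gives
$$\mathcal R\le4\kappa\,\mathbb E\int\|h-\nu\|_m^2\,d\chi+4\kappa\|g-b\|_m^2+\frac{8\{2J(g)+5\}}n.$$

Now apply Lemma S1 to the ECs, with prior $\pi$ and a point mass at $f+g$. By (S7), $\pi(f+g)\ge\pi_0(f)\pi_0(g)/18$, so
$$\mathbb E\int\|h-\nu\|_m^2\,d\chi\le4\|f-\mu\|_m^2+4\|g-b\|_m^2+\frac{8\{J(f)+J(g)+3\}}m.$$
Combining the last two displays and using $m\ge n$ completes the proof. ∎
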